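# The Exchange Rate between Labeled and Unlabeled Samples in Overcomplete Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many unlabeled samples are needed to learn an overcomplete latent variable model efficiently, as a function of the available label information. A single formula covers spherical Gaussian mixtures, multiview mixtures, sparse coding and ICA, with $k=\mathrm{poly}(d)$ random components in dimension $d$. For Gaussian mixtures with unit separation scale and $m$ labels per class, it reads
$$n\approx k^2d\,(d/M)^{\lceil \log(k/d)/\log M\rceil},\qquad M=\max\{m,\sqrt d\}.$$
A polylogarithmic factor above this threshold, a polynomial-time tensor method has vanishing error. A polylogarithmic factor below it, every polynomial of polylogarithmic degree has trivial error. Thus the first $\sqrt d$ labels per class only name the classes. Further labels reduce the unlabeled sample size polynomially, with jumps where a moment of lower order becomes usable. The lower bound holds even when all classes are labeled and all lower-order moments are known exactly.

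## 1 Introduction

An overcomplete latent variable model has more components than observed dimensions. Such models are usually learned from many unlabeled samples and few labeled ones. Since labels are expensive, one would like to know how much unlabeled data each label saves.

Anandkumar, Ge and Janzamin (2014), henceforth AGJ, analyzed the two ends of this question. When labels or prior information locate every component to constant accuracy, they learn $k=o(d^{p/2})$ components from the moment of order $p$. Without labels, they learn $k=O(d)$ components from more samples. Their first assumption is strong: in a noisy mixture it takes about $d$ labels per class, so the labels have already done much of the work.

In this paper, we treat the whole range in which labels are too few to estimate any component. We find the trade-off between labels, unlabeled samples, noise and overcompleteness, up to polylogarithmic factors.

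### 1.1 Summary of results

Consider first the high noise mixture of AGJ, with means of norm about one and unit noise variance per coordinate. Suppose there are $m$ labels per class, where $\mathrm{polylog}(d)\le m\le d/\mathrm{polylog}(d)$. We show that the threshold is
$$n\approx k^2d\,(d/M)^{p-2},\qquad M=\max\{m,\sqrt d\},\tag{1}$$
where $p\ge3$ is the least integer with $k\le dM^{p-2}$. Theorem 1 gives the algorithm and Theorem 2 the lower bound. For example, $k=d^{7/4}$ gives the following.

| Labels per class | Order $p$ | Unlabeled samples |
|---|---|---|
| $m\ll d^{1/2}$ | 4 | $k^2d^2$ |
| $d^{1/2}\ll m\ll d^{3/4}$ | 4 | $k^2d^3/m^2$ |
| $d^{3/4}\ll m\ll d$ | 3 | $k^2d^2/m$ |

At $m\approx d^{3/4}$, a polylogarithmic increase in labels saves a factor of about $d^{1/4}$ in unlabeled data. With unlimited computation, $\tilde O(k^2d)$ samples suffice in every row (Remark 3). The factor $(d/M)^{p-2}$ is therefore a computational cost, which labels reduce.

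The same law governs the other models. Suppose the prior information has correlation $\rho$ with each component, and put $M=\max\{d\rho^2,\sqrt d\}$. At the lowest order $p$, the comparison with AGJ is as follows. Larger $k$ is covered by larger $p$.

| Model | AGJ (constant $\rho$) | This paper |
|---|---|---|
| Mixtures, high noise | $k^2d$, for $k\ll d^{3/2}$ | $k^2d^2/M$, for $k\ll dM$ |
| Sparse coding, sparsity $s\ge M$ | $sk+s^2k^2/d^3$, for $k\ll d^2$ | $s^2k^2/(dM^2)$, for $k\ll dM^2$ |
| ICA | $k^2+k^4/d^3$, for $k\ll d^2$ | $k^4/(dM^2)$, for $k\ll dM^2$ |

The results have three limitations. First, the lower bound is a theorem about low-degree polynomials. It is evidence, not proof, of hardness for all efficient algorithms; see Buhai et al. (2025) for limits of such evidence. Second, the components are Gaussian and equally weighted. Third, for sparse coding and ICA the bounds match only when the Gaussian noise is at least comparable to the signal, and the algorithm needs one further condition (Remark 1).

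**Overview of techniques:** The estimator contracts a network of empirical moment tensors and applies the label vector to its free modes. For $\rho\ge d^{-1/4}$ the network is a chain. For weaker labels it is a highly connected graph of bounded width. Each edge uses its own coordinates, which reduces the variance to a sum over cuts of the graph.

For the lower bound, the difficulty is that the noise has two sources. High-order moments are obscured by sampling error. Low-order moments are estimated accurately, and there a component is hidden only by the other components, which are themselves partly revealed by their labels. We expand the correlation between a polynomial and a component in diagrams. We then rewrite each diagram, one vertex at a time, as a contraction of independent unbiased estimators. Low-order vertices are estimated from fresh components, and high-order vertices from the sample noise. A connectivity inequality shows that the correction terms are summable.

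### 1.2 Related work

**Learning overcomplete models:** Anandkumar et al. (2017) show that third-order power iteration succeeds from correlation slightly above $\sqrt k/d$ when $k=o(d^{3/2})$. This corresponds to our condition $k\ll dM$. Richard and Montanari (2014) study side information for rank-one tensors. Without side information, random third-order tensors can be decomposed up to rank about $d^{3/2}$ (Ma et al., 2016; Ding et al., 2022). Our algorithm builds on the tensor network estimators of Hopkins et al. (2016), Moitra and Wein (2019) and Wein (2023). Its use of disjoint coordinates is akin to the color coding of Hopkins and Steurer (2017).

**Low-degree lower bounds:** The framework for estimation is due to Schramm and Wein (2022). The closest result is that of Wein (2023). He proves the threshold $k\approx d^{p/2}$ for exact tensors with one enlarged component, and suggests breaking the symmetry by side information instead. From that paper and Sohn and Wein (2025) we take the idea of certifying a bound with the hidden independent variables.

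For clustering without labels, see Even et al. (2024) and Carpentier and Verzelen (2026a). Clustering with more groups than dimensions is the subject of Carpentier and Verzelen (2026b,c). We claim no novelty for the label-free endpoint. Our subject is the dependence on labels.

**The value of labels:** This question goes back to Castelli and Cover (1996). For two Gaussian classes, Lelarge and Miolane (2019) compute the semi-supervised Bayes risk, and Azar and Nadler (2024) show a computational benefit of combining labeled and unlabeled data under sparsity. With two classes there is no interference among many components, which is what produces the jumps in (1).

### 1.3 Notations and tensor preliminaries

The order $p$ is fixed and $d$ is large. Constants $C,c>0$ may change from line to line. They depend only on $p$ and on the constants in the model assumptions. We write $x[J]$ for the restriction of $x$ to the coordinates $J$, and $\|f\|=(\mathbb Ef^2)^{1/2}$ for a scalar random variable.

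The Hermite tensors are defined by
$$e^{\langle\theta,a\rangle-\|\theta\|^2/2}=\sum_{\ell\ge0}\langle \mathrm{He}_\ell(a),\theta^{\otimes\ell}\rangle/\ell!.$$
We use three standard facts for $a\sim N(0,I)$ and $\ell\ge1$ (Peccati and Taqqu, 2011).

- **(H1)** $\mathbb E\,\mathrm{He}_\ell(a)=0$, and $\mathbb E\langle U,\mathrm{He}_\ell(a)\rangle^2\le\ell!\,\|U\|_F^2$ for every tensor $U$.
- **(H2)** $\mathbb E[\mathrm{He}_\ell(a)f(a)]=\mathbb E\nabla^\ell f(a)$ for every polynomial $f$.
- **(H3)** The joint cumulant of several Hermite tensors of $a$ is a sum over pairings of their modes, each pair contributing an identity matrix. The sum runs over the pairings that connect all the tensors and pair no tensor with itself.

## 2 Latent Variable Models with Label Information

The components $a_1,\dots,a_k$ are independent $N(0,I_d)$ vectors, with $k\ge d$. They form the columns of $A$. Given $A$, we observe $n$ independent unlabeled samples
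$$x=Ah+\sqrt\nu\,\xi,\qquad \xi\sim N(0,I_d),$$
where $h$ and $\xi$ are independent. Dividing by $\sqrt d$ gives the normalization of AGJ, with noise variance $\zeta^2=\nu/d$. For each model we specify the admissible moment orders $p$ and the preceding order $q$.

### 2.1 Spherical and multiview mixtures

Here $h$ is a uniformly random standard basis vector, and we set $s=1$. Every $p\ge3$ is admissible, and $q=p-1$. A three-view mixture with independent random factor matrices and Gaussian noise is this model in dimension $3d$.

### 2.2 Sparse coding and ICA

Here the $h_j$ are i.i.d. Each is the product of a Bernoulli$(s/k)$ variable and an independent symmetric subgaussian variable with a fixed law of variance one. We allow $1\le s\le k$, and $s=k$ is ICA. Every even $p\ge4$ is admissible, and $q=p-2$.

The cumulants $\kappa_r$ of $h_j$ vanish for odd $r$. For complex $|y|\le c$ we have $|\mathbb Ee^{yh_j}-1|\le s/(2k)$. Cauchy's estimate, applied to the logarithm, gives
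$$|\kappa_r|\le (s/k)(Cr)^r.\tag{2}$$

### 2.3 Label or prior information

For every $j\in[k]$ we also observe
$$z_j=\rho a_j+\sqrt{1-\rho^2}\,g_j,$$
with independent $g_j\sim N(0,I_d)$. In a mixture, the rescaled average of $m$ labeled samples has this form with $\rho^2=m/(m+\nu)$. The residuals around the average are independent of everything else. Averaging over them increases neither the degree nor the error of an estimator, so they can be ignored.

By symmetry it suffices to estimate $a_1$. The error is
$$\mathrm{err}(\hat a)=\mathbb E\|\hat a-a_1\|^2/d.$$
The zero estimator has error $1$. The best estimator from labels alone has error $1-\rho^2$. Our thresholds are
$$M=\max\{d\rho^2,\sqrt d\},\qquad k_p=dM^{p-2},\qquad n_p=\frac{k^2\nu^p}{s^2\,k_p}.\tag{3}$$
Taking $s=1$ and $\nu=d$ gives (1).

## 3 Learning Algorithm

### 3.1 Moment estimates

Given $p$ samples $x^{(1)},\dots,x^{(p)}$ and disjoint blocks $J_1,\dots,J_p\subset[d]$, put
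$$Y=\alpha\,X[J_1]\otimes\dots\otimes X[J_p].\tag{4}$$
For mixtures, take $X=x^{(1)}$ and $\alpha=k$. For sparse coding, following Good (1975), take $X=\sum_{r=1}^pe^{2\pi\mathrm ir/p}x^{(r)}$ and $\alpha=1/(p\kappa_p)$. In both cases (Claim 2),
$$\mathbb E[Y\mid A]=\sum_ja_j[J_1]\otimes\dots\otimes a_j[J_p].\tag{5}$$

### 3.2 Tensor networks

A *network* is a connected loopless multigraph in which every vertex has $p$ half-edges, some of them unpaired. One unpaired half-edge is the *output leg*, and the others are *label legs*. Let $R$ be the least even integer with $R\ge p\log_2d$, and let $L=pR^2$.

**The chain** is a path on $R$ vertices with the output leg at the last vertex. Every vertex has at least $p-2$ label legs.

**The nested network** is built from a graph $G_0$ on $[R]$. Join $i$ and $i+1$ by $\lceil p/2\rceil-1$ parallel edges. For even $p$, add all edges $\{i,i+2\}$. For odd $p$, add the edges $\{i,i+3\}$ with $i$ odd. Then $G_0$ has maximum degree at most $p$, and
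$$|E(G_0)|=\tfrac p2(R-1)-\delta,\qquad \delta=\begin{cases}1,&p\text{ even},\\ 1/2,&p\text{ odd}.\end{cases}$$
It therefore has $p+2\delta\ge p+1$ spare half-edges.

Take $R$ copies of $G_0$, indexed by the vertices of $G_0$. For each edge of $G_0$, join the corresponding copies using one spare half-edge of each. At least $R+1$ half-edges remain unpaired, and one is chosen as the output leg.

**Algorithm 1.**

1. Use the chain if $d\rho^2\ge\sqrt d$, and the nested network otherwise.
2. Assign one half $J_0$ of the coordinates to the output leg. From the other half, assign disjoint blocks of size $b=\lfloor d/(3L)\rfloor$ to the edges and label legs.
3. At each vertex, average (4) over $n_0=\lfloor n/L\rfloor$ fresh $p$-tuples, using the blocks of its half-edges.
4. Contract each edge and divide by $b$. Contract each label leg, with block $J$, against $z_1[J]/(\rho b)$. The real part of the result estimates $a_1[J_0]$.
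5. Repeat with the two halves exchanged.

**Efficient implementation:** The output is a polynomial of degree $O(\log^2d)$. The chain is evaluated in time $O(nd)$ by passing a vector along it. In the nested network, order the vertices copy by copy. Only $O(p)$ edges leave any initial segment, so contraction takes time $nd^{O(p)}$.

## 4 Semi-supervised Learning Guarantees

### 4.1 Upper bound

Let $p$ be admissible and let $Q\ge\log^8d$.

**Conditions for Theorem 1:**

- Rank: $k_q/Q^q\le k\le k_p/Q^p$.
- Labels: $d\rho^2\ge2Q$.
- Noise: $\nu\ge\max\{M,s\}$.
- Unlabeled samples: $n\ge Q^{p+1}n_p$.
- For sparse coding: $|\kappa_p|\ge cs/k$ and $k\nu\ge d^2$.

**Theorem 1 (Learning above the threshold).** *Under these conditions, the output of Algorithm 1 satisfies*
$$\mathrm{err}(\hat a)\le C\log^3d/\sqrt Q.$$

The proof is in Appendix A.

*Remark 1 (Sparse coding conditions).* The cumulant condition holds whenever $s/k$ is small enough. The condition $k\nu\ge d^2$ holds if $k\ge d^{3/2}$ or $\nu\ge d$, and in particular for ICA. Noiseless data are covered by adding noise.

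*Remark 2 (Low noise).* Mixtures with $\nu\le M/\mathrm{polylog}(d)$ need no tensors. If $M=d\rho^2$, the inner products $\langle z_j,x\rangle$ classify the samples. If $M=\sqrt d$, inner products between samples cluster them. The low noise regime of AGJ lies in this range.

### 4.2 Lower bound

Let $T_\ell=\sum_j\mathrm{He}_\ell(a_j)$. Knowing $T_1,\dots,T_q$ is equivalent to knowing $\sum_ja_j^{\otimes\ell}$ exactly for all $\ell\le q$. Entries of $T_\ell$ are counted as having degree $\ell$. Let $p$ be admissible, let $D\ge p$, and put $\Lambda=(C_0D)^{16p^2}$ for a large constant $C_0$.

**Conditions for Theorem 2:**

- Rank: $k\ge\Lambda k_q$.
- Labels and noise: $\Lambda M\le\min\{d,\nu\}$.
- Unlabeled samples: $n\le n_p/\Lambda$.

**Theorem 2 (No low-degree learning below the threshold).** *Under these conditions, let $\hat a$ be any polynomial of degree at most $D$ in the unlabeled samples, $z_1,\dots,z_k$ and $T_1,\dots,T_q$. Then*
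$$\mathrm{err}(\hat a)\ge1-(1+C/D)\,M/d.$$

The proof is in Appendix B. When $d\rho^2\ge\sqrt d$ and $D\to\infty$, the bound is $1-(1+o(1))\rho^2$, which labels alone achieve. If the conditions hold with polynomial margins, the theorem applies up to degree $d^{\Omega(1)}$.

### 4.3 Consequences

**Corollary 1 (The threshold).** *For each $c_1\ge3$ there is $\Delta=\mathrm{polylog}(d)$ with the following property. Suppose*
$$\Delta k_q\le k\le k_p/\Delta,\qquad d\rho^2\ge\Delta,\qquad \Delta M\le\min\{d,\nu\},\qquad \nu\ge s.$$
*For sparse coding, assume also the last condition of Theorem 1. Then the least error among polynomials of degree at most $\log^{c_1}d$ tends to $1$ if $n\le n_p/\Delta$, and to $0$ if $n\ge\Delta n_p$. In the second case, vanishing error is attained in polynomial time.*

*Proof.* Apply the two theorems with $Q=\log^8d$ and $D=\lceil\log^{c_1}d\rceil$. ∎

**Corollary 2 (Exact tensors).** *Suppose $\sum_ja_j^{\otimes p}$ and all $z_j$ are observed, with $p\ge3$ and $\mathrm{polylog}(d)\le d\rho^2\le d/\mathrm{polylog}(d)$. In the sense of Corollary 1, the rank threshold is $\max\{d^{p/2},d^{p-1}\rho^{2p-4}\}$.*

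*Proof.* With exact tensors, the proof of Theorem 1 has no noisy states and uses only $k\le k_p/Q^p$ and $d\rho^2\ge2Q$. For the converse, apply Theorem 2 to mixtures at order $p+1$, with $n=0$ and $\nu=d$. ∎

*Remark 3 (The gap is computational).* Consider mixtures with $\nu=d$, and put $\bar a_j=a_j/\sqrt d$. Fix $r$ with $k\le d^{r/2-1}$. By Gershgorin's theorem, the Gram matrix of the $\bar a_j^{\otimes r}$ has norm $1+o(1)$ with high probability. Hence $\sum_j\langle u,\bar a_j\rangle^{2r}\le1+o(1)$ for all unit $u$. It follows that $\sum_j\langle u,\bar a_j\rangle^{2r+1}=1-o(1)$ exactly when $u$ is within $o(1)$ of some $\bar a_j$.

This sum has the unbiased estimator $k\,\mathrm{He}_{2r+1}(\langle u,x\rangle/\sqrt d)$, with variance $O(k^2)$. Median-of-means over a net therefore finds all components from $\tilde O(k^2d)$ samples, in exponential time. Polylogarithmically many labels per class then name them.

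# Appendix

## A Proof of the Learning Guarantee

Put $K=k_p/Q^p$ and $V=k^2\nu^p/(s^2n_0)$. The conditions of Theorem 1 give
$$k\le K,\qquad V\le K,\qquad V\nu^{q-p}\le k_q/Q^p\le k/Q.\tag{6}$$

### A.1 Cuts of the networks

After some edges and label legs are deleted, call a connected component *free* if it has no label leg left.

**Claim 1.** *If deleting $e$ edges and $l$ label legs leaves $\varphi$ free components, then*
$$K^\varphi\le(d/Q)^e(d\rho^2/Q)^l.$$

*Proof.* Write $\bar d=d/Q$ and $\bar M=d\rho^2/Q\ge2$.

*The chain.* Here $\bar d\bar M^{p-2}\ge2K$, and there are $e+1$ components. If $\varphi\le e$, the claim follows from $l\ge(p-2)\varphi$. Otherwise $\varphi=e+1\le R$ and all label legs are deleted. Then
$$\bar d^e\bar M^l\ge\bar d^{-1}(2K)^\varphi2^{R-\varphi}\ge K^\varphi.$$

*The nested network.* Let $\sigma=p/2-1/(R-1)$. Call a graph *strong* if every partition of its vertices into $t$ parts is crossed by at least $\sigma(t-1)$ edges.

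Any $u\ge2$ vertices of $G_0$ span at most $\frac p2(u-1)-\delta$ edges. To see this, consider the added edges together with one copy of the path. For even $p$, each vertex has at most two earlier neighbors, which gives at most $2u-3$ edges. For odd $p$, this graph is a ladder with rungs $\{2i-1,2i\}$. A set meeting both rails spans at most $u/2$ rungs and $u-2$ rail edges. A set within one rail spans at most $u-1\le3u/2-2$ edges. Each further copy of the path adds at most $u-1$ edges.

If a partition of $G_0$ has a part that is not a singleton, it is therefore crossed by at least
$$\tfrac p2(R-1)-\delta-\big(\tfrac p2(R-t)-\delta\big)=\tfrac p2(t-1)$$
edges. The partition into singletons is crossed by $|E(G_0)|\ge\sigma(R-1)$ edges. So $G_0$ is strong.

Now partition the nested network into $t$ parts, of which $t_i$ meet copy $i$. At least $\sigma\sum_i(t_i-1)$ edges inside the copies cross. For each copy in turn, merge the parts that meet it. This gives a partition of the copies into $t'\ge t-\sum_i(t_i-1)$ parts, crossed by at least $\sigma(t'-1)$ further edges. So the nested network is strong.

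Since $\bar d^\sigma\ge\bar d^{p/2}/2\ge K$, a deletion that leaves $t$ components satisfies $\bar d^e\ge K^{t-1}$. This proves the claim unless $\varphi=t$. In that case all label legs are deleted, and $\bar M^l\ge2^R\ge K$ supplies the last factor. ∎

### A.2 The second moment

Let $\hat T$ be the tensor at one vertex. The modes of $\hat T\otimes\overline{\hat T}$ are a first and a second copy of its half-edges. A *state* partitions these $2p$ modes into *cells*. Its value is the tensor product, over its cells, of
$$\sum_{j\in[k]}\ \bigotimes_{\text{modes in the cell}}a_j[\text{block of the mode}].$$
A cell consisting of the two copies of one half-edge may be marked as a *noise cell*. It then uses $k$ private standard Gaussian vectors in place of the $a_j$, and we average over them. Its value is $kI$.

The *regular* state has the two copies as its cells. A *noisy* state has $r\le p$ cells, each containing equally many modes from both copies.

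**Claim 2.** *Equation (5) holds. Moreover, $\mathbb E[\hat T\otimes\overline{\hat T}\mid A]$ is a linear combination of the regular state, with coefficient in $[0,1]$, and of noisy states. A noisy state with $r$ cells has coefficient at most $CV\nu^{r-p}k^{-r}$ in absolute value.*

*Proof.* We have
$$\mathbb E[\hat T\otimes\overline{\hat T}\mid A]=(1-1/n_0)\,\mathbb E[Y\mid A]\otimes\mathbb E[\bar Y\mid A]+\mathbb E[Y\otimes\bar Y\mid A]/n_0.$$

For mixtures, condition on the class and expand in the noise, which is independent across blocks. This gives (5). In $\mathbb E[X^{\otimes2p}\mid A]$, restricted to the blocks, each term consists of noise cells with coefficient $\nu/k$ and at most one other cell with coefficient $1/k$.

For sparse coding, the joint cumulant of $i$ copies of $X$ and $i'$ copies of $\bar X$ vanishes unless $p$ divides $i-i'$. In that case it equals
$$p\Big(\kappa_{i+i'}\sum_ja_j^{\otimes(i+i')}+\mathbf 1_{i+i'=2}\,\nu I\Big).$$
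The moment-cumulant formula gives (5). It also expresses $\mathbb E[Y\otimes\bar Y\mid A]$ as the regular state plus $\alpha^2$ times a combination of noisy states. By (2), each cell of a noisy state has coefficient $O(s/k)$ or $O(\nu/k)$.

In both models $\alpha^2\le Ck^2/s^2$ and $s\le\nu$. So a noisy coefficient is at most $Ck^2(\nu/k)^r/(s^2n_0)$, as claimed. ∎

**Proof of Theorem 1.** Let $y$ be the result of step 4 before the real part is taken. Given $A$ and $z$, the vertex tensors are independent. Different coordinate blocks of $(A,z)$ are also independent.

Substitute (5) into $\mathbb E\langle y,a_1[J_0]\rangle$. Each edge forces the indices at its ends to agree, and each leg forces its index to be $1$. Hence this expectation is $|J_0|$, and
$$\mathbb E\|y-a_1[J_0]\|^2/|J_0|=\mathbb E\|y\|^2/|J_0|-1.\tag{7}$$

Expand $\mathbb E\|y\|^2/|J_0|$ by Claim 2, with one summation index per cell. On the block of an edge or label leg, Wick's formula gives
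$$b^{-2}\,\mathbb E\langle a_i,a_j\rangle\langle a_{i'},a_{j'}\rangle=\delta_{ij}\delta_{i'j'}+b^{-1}\delta_{ii'}\delta_{jj'}+b^{-1}\delta_{ij'}\delta_{ji'},$$
$$0\le(\rho b)^{-2}\,\mathbb E\langle a_i,z_1\rangle\langle a_{i'},z_1\rangle\le\delta_{i1}\delta_{i'1}+2(\rho^2b)^{-1}\delta_{ii'}.$$
Primes denote second copies. The output leg gives $\delta_{ii'}$.

A *configuration* chooses a state at each vertex and one of these terms at each edge and label leg. An edge or leg is *cut* if its term is not the first. The *defects* are the noisy vertices, cut edges and cut legs. The configuration without defects contributes at most $1$. Fix one with $N\ge1$ defects, including $e_0$ cut edges and $l_0$ cut legs.

*Counting indices.* Form the *split graph*. Its nodes are the cells that meet a first copy. Its edges and legs are the first copies of the uncut ones.

The indices of these nodes determine all other indices. Indeed, any other cell is the second cell of a regular vertex. Follow a path from that vertex to the output leg. Second-copy indices agree along the path until it reaches a cut edge, a noisy vertex or the output leg. There they are tied to a cell that meets a first copy.

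Indices are constant on components of the split graph, and equal $1$ on those that are not free. If $\varphi^*$ components are free, the contribution is therefore at most
$$k^{\varphi^*}\,b^{-e_0}\Big(\frac2{\rho^2b}\Big)^{l_0}\prod_{v\text{ noisy}}CV\nu^{r_v-p}k^{-r_v},\tag{8}$$
where $r_v$ is the number of cells at $v$.

*Noisy vertices with $r_v>q$.* At each such vertex, cut all edges and label legs, and replace $\nu^{r_v-p}$ by $1$. We check that this does not decrease (8).

Each new cut introduces a factor of at least $1/b$. If a cell has a single first-copy mode, cutting its edge or leg increases $\varphi^*$ by one, and $k/b\ge1$. Any other cell occurs only in sparse coding with $r_v=p-1$. It is then unique at $v$ and has two first-copy modes. If new cuts are needed there, at most two are needed, and they increase $\varphi^*$ by at least one. The net factor is at least $k\nu/b^2\ge1$.

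The cells of $v$ are now free singletons. Together they contribute $CV\le CK$, and $v$ is a free component of the cut network.

*Noisy vertices with $r_v\le q$.* Merge the cells of $v$. This decreases the number of free components by at most $r_v-1$. It leaves a factor $CV\nu^{q-p}/k\le C/Q$, by (6).

*Summation.* Suppose that $e$ edges and $l$ legs are now cut, leaving $\varphi$ free components, and that $u$ noisy vertices are of the second kind. By $k\le K$ and Claim 1, the contribution is at most
$$C^NK^\varphi Q^{-u}b^{-e}\Big(\frac2{\rho^2b}\Big)^l\le C^N(CL/Q)^{e+l+u}.$$
Each noisy vertex of the first kind has at least two cut half-edges, so there are at most $e+l$ of them. Also $e+l\ge e_0+l_0$. Thus $e+l+u\ge N/2$.

There are at most $(CL)^N$ configurations with $N$ defects. So (7) is at most
$$\sum_{N\ge1}(CL^{3/2}Q^{-1/2})^N=O(\log^3d/\sqrt Q).$$
The other half of the coordinates is treated in the same way. ∎

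## B Proof of the Lower Bound

Put $B=(C_0D)^{4p}$, so that $\Lambda=B^{4p}$. Fix a unit vector $e$ and a scalar polynomial $f$ of degree at most $D$ in the observations. It suffices to prove
$$|\mathbb E[\langle e,a_1\rangle f]|\le(1+C/D)\sqrt{M/d}\;\|f\|.\tag{9}$$
Theorem 2 then follows by expanding the squared error of each coordinate and minimizing over $\|f\|$.

### B.1 Generating functions

Introduce formal vectors $t_j$ of degree one and formal symmetric tensors $H_\ell$ of degree $\ell$, with $H_\ell=0$ for $\ell>D$. Let
$$\Xi=\exp\Big(\sum_j\langle t_j,z_j\rangle+\sum_{\ell\ge1}\langle H_\ell,T_\ell\rangle\Big).$$
The *tilted mean* of a random variable $Y$ is the formal power series $\mathbb E[Y\Xi]/\mathbb E\Xi$. If it equals $\Phi(t,H)$, then comparing coefficients in $\mathbb E[Y\Xi]=\mathbb E[\Phi(\partial_z,\partial_T)\Xi]$ gives
$$\mathbb E[YF(z,T)]=\mathbb E[\Phi(\partial_z,\partial_T)F]\quad\text{for every polynomial }F.\tag{10}$$

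In each model we now fix a polynomial $F$ of degree at most $D$ such that $\mathbb E[f\mid A,z]=F(z,T)$. We write
$$[\Phi]=\mathbb E[\Phi(\partial_z,\partial_T)F].$$
This vanishes if all monomials of $\Phi$ have degree greater than $D$.

**Sparse coding.** Read $F$ off the generating function of the samples $x_1,\dots,x_n$:
$$\log\mathbb E\big[e^{\sum_i\langle\theta_i,x_i\rangle}\mid A\big]=\sum_{i=1}^n\Big(\frac{\nu\|\theta_i\|^2}2+\sum_{\ell,r\ge0}\kappa_{\ell+2r}\frac{\langle T_\ell,\theta_i^{\otimes\ell}\rangle\|\theta_i\|^{2r}}{\ell!\,2^rr!}\Big).\tag{11}$$
Here $T_0=k$ and $\kappa_0=0$.

**Mixtures.** We first make the classes independent by passing to a Poisson number of samples. Since $f$ may ignore samples, assume $n=\lfloor n_p/\Lambda\rfloor$. As $n_p\ge k^2\ge\Lambda^2$, we have $n\ge4D^3$.

Symmetrizing $f$ in the samples preserves the left side of (9) and does not increase $\|f\|$. So we may write
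$$f=\frac1{(n)_D}\sum_{i_1,\dots,i_D\text{ distinct}}u(x_{i_1},\dots,x_{i_D}),$$
where $(n)_D$ is the falling factorial. The kernel $u$ is a symmetric polynomial that may also depend on $z,T_1,\dots,T_q$. Let $\tilde f$ be the same sum over Poisson$(n)$ samples, divided by $n^D$.

Given $(A,z)$, the means of $f$ and $\tilde f$ agree. Their second moments are
$$\sum_i\binom Di^2i!\,\beta_i\frac{(n)_{2D-i}}{(n)_D^2}\qquad\text{and}\qquad\sum_i\binom Di^2i!\,\beta_i\,n^{-i},$$
where $\beta_i\ge0$ is the second moment of the conditional mean of $u$ given $i$ arguments. Since $(n)_{2D-i}/(n)_D^2\ge(1-2D^2/n)n^{-i}$, we get $\|\tilde f\|^2\le(1+1/D)\|f\|^2$. We may thus replace $f$ by $\tilde f$.

Let $P_\ell(x)=(1+\nu)^{\ell/2}\mathrm{He}_\ell(x/\sqrt{1+\nu})$, so that $\mathbb E_\xi P_\ell(a+\sqrt\nu\xi)=\mathrm{He}_\ell(a)$. For formal symmetric tensors $\phi_\ell,\psi_\ell$, put $\phi(x)=\sum_{\ell=0}^D\langle\phi_\ell,P_\ell(x)\rangle$ and
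$$\Xi'=\exp\Big(\sum_j\langle t_j,z_j\rangle+\sum_{\ell=1}^q\langle\psi_\ell,T_\ell\rangle\Big)\prod_{\text{samples }x}(1+\phi(x)).$$
Then $\mathbb E[\Xi'\mid A,z]=e^{n\phi_0}\Xi$, with $H_\ell=\psi_\ell+\frac nk\phi_\ell$ and $\psi_\ell=0$ for $\ell>q$.

Now $f$ is a linear combination of coefficients of $\Xi'$. Let $F$ be the same combination of coefficients of $e^{n\phi_0}\Xi$. For mixtures we compute tilted means with $\Xi'$, which agrees with $\Xi$ on functions of $(A,z)$. Comparing coefficients again gives
$$\mathbb E[Yf]=[\Phi]\quad\text{whenever $Y$ has tilted mean }\Phi(t,H),\tag{12}$$
even if $Y$ depends on the samples and their hidden classes.

Both tilts factor over $j$. Hence variables built from disjoint sets of indices $j$ are independent, and their tilted means multiply.

### B.2 Patterns and unbiased estimators

Let $\mu_{j,\ell}$ be the tilted mean of $\mathrm{He}_\ell(a_j)$. Put $W=\langle\rho t_j,a\rangle+\sum_i\langle H_i,\mathrm{He}_i(a)\rangle$ with $a\sim N(0,I_d)$. For $\ell\ge1$,
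$$\mu_{j,\ell}=\frac{\mathbb E[\mathrm{He}_\ell(a)e^W]}{\mathbb Ee^W}=\sum_{i\ge1}\frac1{i!}\,\mathrm{cum}\big(\mathrm{He}_\ell(a),\underbrace{W,\dots,W}_{i}\big).$$

By (H3), this is a sum over *$\ell$-patterns*, with coefficients in $[0,1]$. A pattern consists of a root with $\ell$ legs, an ordered list of *vertices* $H_i$ and *leaves* $\rho t_j$, and a connected loopless pairing of all their legs. Its value is the resulting contraction, with the legs of the root as its free modes.

The *size* $N$ of a pattern is the number of legs on its vertices and leaves, so $N\ge\ell$. For $N\le D$ there are at most $3^N$ lists, and at most $(2D)^N$ pairings for each. So there are at most $(6D)^N$ patterns of size $N$.

If a pattern has $u$ leaves and vertices of orders $\ell_1,\dots,\ell_r$, connectivity gives $(\ell+N)/2\ge r+u$. Equivalently,
$$u\le\ell+\sum_{i=1}^r(\ell_i-2).\tag{13}$$

Say that a random tensor $Y$ has *level* $v$ if $\mathbb E\langle U,Y\rangle^2\le v\|U\|_F^2$ for all $U$. Levels multiply under tensor products of independent tensors. We use three estimators. Each is centered, and its level follows from (H1).

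**Labels.** For $1\le u\le D$, the tensor $(\rho/\sqrt{1-\rho^2})^u\,\mathrm{He}_u(g_j)$ has level $(2D\rho^2)^u$ and tilted mean $(\rho t_j)^{\otimes u}$.

**Orders $\ell\le q$.** The tensor $Y_{j,\ell}=\mathrm{He}_\ell(a_j)/\ell!$ has level $1$. The patterns with one vertex and no leaf sum to $\ell!\,H_\ell$. So its tilted mean is
$$H_\ell+\frac1{\ell!}\,(\text{the sum over all other $\ell$-patterns}).\tag{14}$$

**Orders $\ell>q$, for mixtures.** Let $Y_{j,\ell}=\nu^{-\ell/2}\sum\mathrm{He}_\ell(\xi)/\ell!$, summed over the noise vectors of the samples in class $j$. It has level $n\nu^{-\ell}/k$. Given $a_j$, the Poisson (Mecke) formula and (H2) show that its tilted mean is
$$\frac{n\nu^{-\ell/2}}{k\,\ell!}\,\mathbb E_\xi\big[\mathrm{He}_\ell(\xi)(1+\phi(a_j+\sqrt\nu\xi))\big]=\frac1{\ell!}\nabla^\ell\sum_{i\ge\ell}\langle H_i,\mathrm{He}_i(a_j)\rangle.$$
Its tilted mean is therefore
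$$H_\ell+\sum_{i\ge1}\binom{\ell+i}iH_{\ell+i}(\mu_{j,i}),\tag{15}$$
where $H_{\ell+i}(\mu_{j,i})$ denotes contraction of $i$ modes.

### B.3 Diagrams

From $\{2,\dots,k\}$ choose $D$ disjoint *groups* of size $k'=\lfloor(k-1)/D\rfloor\ge k/(2D)$.

A *diagram* consists of vertices and leaves. All their legs are paired except one, which is contracted with $e$. The tensors are assigned as follows.

- A vertex of order $\ell$ is either *raw*, with value $H_\ell$, or *settled* on a group. A settled vertex has as its value the tilted mean of the group average of $Y_{j,\ell}$.
- The leaves are divided into *bundles*, each assigned to a group or to $\{1\}$. A bundle of $u$ leaves has as its value the average of $(\rho t_j)^{\otimes u}$ over that set.
- No group, nor $\{1\}$, is used twice.

We identify a diagram $\Gamma$ with the series obtained by contraction. If it has more than $D$ legs, then $[\Gamma]=0$. For mixtures, every raw vertex is called *open*. For sparse coding, only raw vertices of order at most $q$ are open.

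Put
$$\lambda=2DM/\sqrt d,\qquad S=B\lambda,\qquad w_\ell=B^{-\ell-1}S^{2-\max\{\ell,q\}}.$$
The *weight* $w(\Gamma)$ is the product of $w_\ell$ for each vertex of order $\ell$, $\lambda$ for each leaf, and $1/k'$ for each bundle not on $\{1\}$.

The conditions of Theorem 2 give
$$1\le S\le\sqrt d,\qquad k'\ge B^{q+1}d^{q/2}S^{q-2}.\tag{16}$$
Let $v_\ell=(ns^2/k^2)(B/\nu)^\ell$. For $\ell\ge p$, they also give
$$\frac{v_\ell\,d^{\ell/2}}{w_\ell}\le\frac{ns^2d}{k^2M^2}\Big(\frac{B^4M}\nu\Big)^\ell\le\frac{B^{4p}n}{n_p}\le1.\tag{17}$$
Finally, by (13), an $\ell$-pattern of size $N$ with $r$ vertices and $u$ leaves satisfies
$$\lambda^u\prod_{i=1}^rw_{\ell_i}\le B^{-N-r}S^\ell.\tag{18}$$

**Claim 3.** *If $\Gamma$ has no open vertex, then $|[\Gamma]|\le d^{-1/4}\sqrt{w(\Gamma)}\,\|f\|$.*

*Proof.* Let $\Gamma$ have $N\le D$ legs. Contracting it means taking the inner product with a tensor product of $e$ and $(N-1)/2$ identity matrices. This tensor has squared Frobenius norm $d^{(N-1)/2}$.

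*Mixtures.* Replace each settled vertex and each bundle by the corresponding average of estimators. These are independent, and their contraction $Y$ has tilted mean $\Gamma$. By (12), $|[\Gamma]|\le\|Y\|\|f\|$.

Moreover, $\|Y\|^2$ is at most $d^{-1/2}$ times the product, over all factors, of the level multiplied by $d^{(\text{number of legs})/2}$. These quantities are bounded as follows.

- A vertex of order $\ell\le q$ gives $d^{\ell/2}/k'\le w_\ell$, by (16).
- A vertex of order $\ell\ge p$ has level $n\nu^{-\ell}/(kk')\le v_\ell$, so it gives at most $w_\ell$, by (17).
- A bundle of $u$ leaves gives at most $\lambda^u/k'$, or $\lambda^u$ on $\{1\}$.

Hence $\|Y\|^2\le d^{-1/2}w(\Gamma)$.

*Sparse coding.* Raw vertices of orders $\ell_1,\dots,\ell_o>q$ may remain. By (11), $F$ does not involve $T_{p-1}$, so we may assume that all these orders are at least $p$. Replace the other factors by estimators as before. By (10), applied to derivatives of $F$,
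$$[\Gamma]=\mathbb E\big\langle U,(\partial_{T_{\ell_1}}\otimes\dots\otimes\partial_{T_{\ell_o}})F\big\rangle.$$
Here $U$ is a function of $(A,z)$, and $\mathbb E\|U\|_F^2$ is at most $d^{(N-1)/2}$ times the product of the levels used.

By (11), $\partial_{T_\ell}$ multiplies the generating function by
$$\sum_{r\ge0}\frac{\kappa_{\ell+2r}}{\ell!\,2^rr!}\sum_{i=1}^n\theta_i^{\otimes\ell}\|\theta_i\|^{2r}.$$
Multiplying by a polynomial in $\theta$ amounts to applying the same polynomial in $\nabla_x$ to $f$.

Fix the choices $r_1,\dots,r_o$. By (2), the resulting operator has order $N'=\sum_i(\ell_i+2r_i)$ and a coefficient tensor of Frobenius norm at most
$$\|U\|_F\prod_{i=1}^o\frac sk(CD)^{\ell_i+2r_i}\sqrt{nd^{r_i}}.$$
Only $N'\le D$ matters. By (H2) for the full noise vector in $\mathbb R^{nd}$, applying this operator inside the expectation is equivalent to multiplying $f$ by a Hermite polynomial of the noise. By (H1), the conditional $L^2$ norm of that polynomial is at most $(D/\nu)^{N'/2}$ times the displayed bound.

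The sums over the $r_i$ are geometric, since $C^2D^3\sqrt d/\nu\le1/2$. Each raw vertex thus contributes at most
$$2\sqrt n\,(s/k)(C^2D^3/\nu)^{\ell/2}\le\sqrt{v_\ell}.$$
Cauchy–Schwarz, (16) and (17) finish the proof as before. ∎

**Claim 4.** *If $\Gamma$ has $P$ open vertices, then $|[\Gamma]|\le2^Pd^{-1/4}\sqrt{w(\Gamma)}\,\|f\|$.*

*Proof.* We use downward lexicographic induction on the triple consisting of the number of legs, the number of legs on settled vertices and leaves, and the number of raw vertices. Diagrams with more than $D$ legs contribute zero, and Claim 3 covers $P=0$.

Otherwise, choose an open vertex, of order $\ell$, and an unused group. Such a group exists because at most $D-1$ are in use. Average (14) or (15) over this group and solve for $H_\ell$. This writes $\Gamma$ as the diagram with that vertex settled, minus correction diagrams. The leaves of an inserted pattern, if there are any, form one bundle on the chosen group.

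Every new diagram has a larger triple. Settling increases the second entry. A correction from (15), or one from (14) with $N>\ell$, increases the first. A correction from (14) with $N=\ell$ increases the second entry if it has leaves, and the third otherwise.

By induction, the settled diagram contributes at most half of the claimed bound. It remains to show that the corrections contribute at most the other half.

*Case $\ell\le q$.* Consider a correction from a pattern of size $N$ with $r$ vertices. If it has no leaves, then $r\ge2$. The weight is multiplied by at most
$$B^{-N-r+\ell+1}S^{(2-q)(r-1)}\le B^{-(N-\ell+1)}\le B^{-N/p}.$$
If it has leaves, a new bundle appears. By (18) and (16), the weight is multiplied by at most
$$\frac{B^{-N}S^\ell}{k'\,w_\ell}\le B^{-N}\,\frac{B^{q+1}d^{q/2}S^{q-2}}{k'}\le B^{-N}.$$
The correction has at most $P-1+N$ open vertices. Relative to half of the claimed bound, the corrections therefore total at most
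$$\sum_{N\ge1}(6D)^N2^NB^{-N/(2p)}\le1.$$

*Case $\ell>q$ (mixtures only).* A correction raises the order of the vertex to $\ell+i$ and attaches an $i$-pattern of size $N$. Since $w_{\ell+i}/w_\ell=(BS)^{-i}$, inequality (18) shows that the weight is multiplied by at most $B^{-i-N}$. The coefficient is at most $D^i$, and there are at most $P+N$ open vertices. The relative total is at most
$$\sum_{i,N\ge1}D^i(6D)^N2^{N+1}B^{-(i+N)/2}\le1.\qquad∎$$

**Proof of Theorem 2.** By (10), $\mathbb E[\langle e,a_1\rangle f]=[\langle e,\mu_{1,1}\rangle]$. Expand this in $1$-patterns. Each is a diagram with raw vertices and at most one bundle, which lies on $\{1\}$.

The pattern consisting of a single leaf is the tilted mean of $\rho\langle e,g_1\rangle/\sqrt{1-\rho^2}$. Since $\rho^2\le M/d\le1/\Lambda$, it contributes at most $(1+1/D)\sqrt{M/d}\,\|f\|$.

Every other pattern has $r\ge1$ vertices. By (18), its weight is at most $B^{-N-1}S=B^{-N}\lambda$. By Claim 4, these patterns contribute at most
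$$d^{-1/4}\sqrt\lambda\,\|f\|\sum_{N\ge1}\Big(\frac{12D}{\sqrt B}\Big)^N\le\frac1D\sqrt{M/d}\;\|f\|.$$
This proves (9). ∎
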